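\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{booktabs,float}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\SCV}{\operatorname{SCV}}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Scal}{\mathcal S}
\newcommand{\eps}{\varepsilon}

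\title{\textbf{Least-Variable Matrix-Exponential Distributions\\ with Restricted Poles}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Battagliola and Peralta showed that the least squared coefficient of variation (SCV) of an order-$N$ matrix-exponential distribution with real poles is asymptotic to $\pi^2/N^2$, whereas a harmonic array of $N$ poles achieves $(1+o(1))/N^2$. We determine how much of this gain survives when the number or the location of the poles is restricted. Poles may be repeated, and one simple real pole is always exempt from the restriction. For every restriction preserved by rescaling and by contraction of the frequencies, $N^2$ times the least SCV converges, and the limit is given by a covering problem for Cauchy densities. With $k$ distinct poles, the limit is $1+(1+o(1))k^{-1}\log k$ as $k\to\infty$. The harmonic constant can therefore be approached with a number of poles independent of the order. If the $k$ poles share their damping, the excess over one rises to $(2/\pi^2+o(1))k^{-1}\log^2k$, and harmonic spacing attains this rate. A single repeated conjugate pair gives exactly $4\pi^2/9$. For poles within angle $\varphi<\pi/2$ of the negative real axis, the limit equals $\pi^2\cos^2\varphi$ if and only if $\varphi\leq\pi/4$, and we find its rate of approach to one as $\varphi\uparrow\pi/2$.
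\end{abstract}

\paragraph{Keywords.}
Concentrated matrix-exponential distributions; squared coefficient of variation; repeated poles; Cauchy mixtures; randomization.

\paragraph{Mathematics Subject Classification (2020).}
Primary 60E05. Secondary 41A20, 60E10, 31A15.

\section{Introduction}\label{sec:introduction}

A computation at a fixed time often becomes algebraic when that time is multiplied by an independent mean-one random variable $U$ with a rational Laplace transform. The resulting error is governed by the squared coefficient of variation $\SCV(U)=\Var(U)/\E[U]^2$. For phase-type clocks with $N$ states it cannot fall below the Erlang value $1/N$ \cite{AS}.

Matrix-exponential (ME) clocks can do much better. An ME density has the form
\[
  f(t)=\sum_{j}P_j(t)\e^{-\lambda_jt},\qquad t\geq0,
\]
with finitely many nonzero polynomials $P_j$ and distinct numbers $\lambda_j$ of positive real part. The points $-\lambda_j$ are the poles of its Laplace transform. Its order is their total multiplicity $\sum_j(1+\deg P_j)$, which is also the least dimension of a matrix representation \cite[Chapter~4]{BN}. The order and the number of distinct poles measure different costs. To apply $\E[\e^{\bm QU}]$ to a vector, for a generator $\bm Q$, one solves at most $N$ shifted linear systems but factorizes only one matrix per distinct pole.

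Concentrated ME distributions were introduced by Horv\'ath, S\'af\'ar, Telek and Z\'amb\'o \cite{HSTZ}, optimized numerically in \cite{HHT,MT}, and applied to Laplace inversion in \cite{HHAT}. The closest analytic results are due to Battagliola and Peralta. After an explicit construction in \cite{BPfree}, they solved the problem for real poles in \cite{BPreal}. There the optimizer has one repeated pole, and its SCV is asymptotic to $\pi^2/N^2$. In \cite{BPharm} they studied the harmonic family, with simple poles $-\beta+\ii j$, $|j|\leq L$, and proved that its SCV infimum $v_L^{\mathrm H}$ satisfies
\begin{equation}\label{eq:harmonic}
  \limsup_{L\to\infty}(2L+1)^2v_L^{\mathrm H}\leq1.
\end{equation}
That paper ends by contrasting the two pole architectures and asking whether \eqref{eq:harmonic} is sharp. The harmonic array gains a factor $\pi^2$, but it uses as many distinct poles as its order, and their directions approach the imaginary axis. We ask how far either feature can be removed. Repeated poles have been studied in uniform rational approximation of the exponential \cite{Andersson,XZ}, where no positivity is required and the errors decay geometrically.

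We make two contributions. The first is a reduction. Let $v_N(\Acal)$ be the least SCV at order $N$ under a pole restriction $\Acal$ of the kind specified in Definition~\ref{def:architecture}, with one simple real pole exempt from the restriction. We prove that
\begin{equation}\label{eq:intro-main}
  \lim_{N\to\infty}N^2v_N(\Acal)=\kappa(\Acal)^2,
\end{equation}
where $2\kappa(\Acal)$ is the least mass of a positive combination of Cauchy densities, with parameters restricted by $\Acal$, that is at least one on $[-1,1]$. Since $\kappa\geq1$, the sharpness of \eqref{eq:harmonic} follows as a by-product.

The second contribution is the evaluation of $\kappa$. Let $\Dcal_k$ allow at most $k$ distinct poles, and let $\Ccal_k$ require in addition that they have a common real part. As $k\to\infty$,
\begin{equation}\label{eq:intro-rates}
  \kappa(\Dcal_k)^2-1\sim\frac{\log k}{k},
  \qquad
  \kappa(\Ccal_k)^2-1\sim\frac{2}{\pi^2}\frac{\log^2k}{k}.
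\end{equation}
Thus $(1+o(1))\eps^{-1}\log(1/\eps)$ distinct poles are necessary and sufficient for the limiting constant $1+\eps$. Harmonic spacing attains the second rate, while the first is attained by poles on an ellipse. We also find exact constants for one conjugate pair and for every sector of half-angle at most $\pi/4$. In all these statements the order tends to infinity first, with the restriction fixed.

Section~\ref{sec:clocks} defines pole architectures and the covering problem. Section~\ref{sec:reduction} proves \eqref{eq:intro-main}. Section~\ref{sec:rates} proves \eqref{eq:intro-rates} and its analogue for wide sectors. Section~\ref{sec:explicit} contains the exact constants, and Section~\ref{sec:discussion} returns to the harmonic family.

\section{Random clocks with restricted poles}\label{sec:clocks}

In this section we specify the admissible restrictions and attach a covering constant to each of them. We then show that, among symmetric sets of a given measure, an interval is the cheapest to cover.

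\subsection{Pole architectures}

Let $\HH$ be the open upper half-plane. We describe the pole $-a+\ii b$ by its \emph{node} $\zeta=b+\ii a\in\HH$, so that the corresponding mode is $\e^{\ii\zeta t}$. The letters $b$ and $a$ always denote the frequency $\Re\zeta$ and the damping $\Im\zeta$ of the node under consideration. A set of nodes is \emph{symmetric} if it is invariant under $\zeta\mapsto-\overline\zeta$, which corresponds to conjugation of the poles.

\begin{definition}[Pole architecture]\label{def:architecture}
An architecture is a nonempty family $\Acal$ of finite nonempty symmetric subsets of $\HH$ such that, for every $Z\in\Acal$,
\begin{enumerate}
\item $rZ\in\Acal$ for all $r>0$;
\item $\{\Phi(b)+\ii a: b+\ii a\in Z\}\in\Acal$ for every odd $1$-Lipschitz map $\Phi:\R\to\R$.
\end{enumerate}
We write $v_N(\Acal)$ for the infimum of the SCV over all ME densities of order at most $N$ of the form
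\begin{equation}\label{eq:form}
  f(t)=c\,\e^{-\gamma t}+\sum_{\zeta\in Z}P_\zeta(t)\e^{\ii\zeta t},
  \qquad Z\in\Acal,\quad c\in\R,\quad\gamma>0,
\end{equation}
where the $P_\zeta$ are polynomials, possibly zero.
\end{definition}

We call $c\,\e^{-\gamma t}$ the \emph{floor}. It counts toward the order but is exempt from the restriction. Some provision of this kind is needed, since a conjugate pair of nonreal poles alone cannot produce a nonnegative function. Our examples are
\begin{align*}
  \Dcal_k&=\{Z:\#Z\leq k\},\\
  \Ccal_k&=\{Z\in\Dcal_k:\text{all nodes of $Z$ have the same damping}\},\\
  \Scal_\varphi&=\{Z:|b|\leq a\tan\varphi\text{ for all }b+\ii a\in Z\},
  \qquad 0\leq\varphi<\pi/2.
\end{align*}
These are architectures, as are their intersections and the family of all finite nonempty symmetric sets. The floor does not enlarge the class of densities for $\Scal_\varphi$, and $\Scal_0$ gives the real-spectrum class of \cite{BPreal}.

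\subsection{Cauchy covers}

Each node determines a Cauchy density
\[
  p_\zeta(x)=\frac{a}{\pi\{(x-b)^2+a^2\}},
  \qquad\text{with}\quad p_{r\zeta}(rx)=r^{-1}p_\zeta(x)\quad(r>0).
\]
A \emph{Cauchy sum} is a function $w=\sum_{\zeta\in Z}m_\zeta p_\zeta$ with $Z$ finite and $m_\zeta\geq0$. Its mass is $\sum m_\zeta$, and it \emph{covers} a set if $w\geq1$ there. With $I=[-1,1]$, define
\[
  \kappa(\Acal)=\frac12\inf\Bigl\{\sum_{\zeta\in Z}m_\zeta:
  Z\in\Acal,\ m_\zeta\geq0,\ \sum_{\zeta\in Z}m_\zeta p_\zeta\geq1\text{ on }I\Bigr\}.
\]
Integration gives $1\leq\kappa(\Acal)<\infty$. By averaging $w(x)$ and $w(-x)$, we may always take the masses to be symmetric. We write $|K|$ for the Lebesgue measure of $K$.

\begin{proposition}\label{prop:contraction}
If a Cauchy sum with node set in $\Acal$ covers a compact set $K=-K$, then its mass is at least $\kappa(\Acal)|K|$.
\end{proposition}

\begin{proof}
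Assume $r=|K|/2>0$ and put $\Phi(x)=\int_0^x\bm1_K(s)\dd s$. This map is odd and $1$-Lipschitz. It is constant on each interval complementary to $K$, so $\Phi(K)=[-r,r]$. Moreover,
\[
  p_{\Phi(b)+\ii a}(\Phi(x))\geq p_{b+\ii a}(x).
\]
Moving every node $b+\ii a$ to $\Phi(b)+\ii a$ therefore gives a cover of $[-r,r]$ with the same mass. Dividing its nodes and masses by $r$ gives an admissible cover of $I$. Hence the original mass is at least $2r\kappa(\Acal)$.
\end{proof}

\section{Covering reduction}\label{sec:reduction}

We now prove \eqref{eq:intro-main}. The poles of a concentrated clock must nearly cover the frequencies at which its characteristic function is not small, and the variance bounds the measure of those frequencies from below. Conversely, every cover yields clocks whose pole multiplicities are proportional to its masses.

\subsection{The delay profile}

Let $R$ be a rational function, bounded at infinity, whose poles $\zeta$ all lie in $\HH$ and have multiplicities $n_\zeta$. Put
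\[
  \tau_R(x)=2\pi\sum_\zeta n_\zeta p_\zeta(x).
\]
In signal processing, this is the group delay of the all-pass filter with the same poles. The Bernstein inequality for rational functions, in the half-plane form given by Borwein and Erd\'elyi \cite{BE}, states that
\begin{equation}\label{eq:bernstein}
  |R'(x)|\leq\tau_R(x)\sup_{\R}|R|,\qquad x\in\R.
\end{equation}
For an ME variable $U$, the transform $F(x)=\E[\e^{-\ii xU}]$ is such a function, and its poles are the nodes of the density.

\begin{lemma}\label{lem:delay}
Let $U$ be ME with mean one and variance $\sigma^2$. If $|F(x_0)|\geq\sigma$, then
\[
  \tau_F(x_0)\geq1-3\bigl(\sigma/|F(x_0)|\bigr)^{2/3}.
\]
\end{lemma}

\begin{proof}
Put $\rho=|F(x_0)|$, $\eps=(\sigma/\rho)^{2/3}\leq1$ and $R(x)=F(x)/\{1+\ii\eps(x-x_0)\}$. The only possible new pole is $x_0+\ii/\eps$, so $\tau_R(x_0)\leq\tau_F(x_0)+2\eps$. The function $|F(x)|=|\E[\e^{-\ii x(U-1)}]|$ is $\sigma$-Lipschitz. By Cauchy--Schwarz,
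\[
  |R(x_0+s)|\leq\frac{\rho+\sigma|s|}{\sqrt{1+\eps^2s^2}}
  \leq\sqrt{\rho^2+\sigma^2/\eps^2}=\rho\sqrt{1+\eps},\qquad s\in\R.
\]
On the other hand,
\[
  |R'(x_0)|=\bigl|\E[(U+\eps)\e^{-\ii x_0U}]\bigr|\geq(1+\eps)\rho-\sigma\geq\rho.
\]
Thus \eqref{eq:bernstein} gives $\tau_F(x_0)+2\eps\geq(1+\eps)^{-1/2}\geq1-\eps$.
\end{proof}

\subsection{The support of a characteristic function}

Bohman \cite{Bohman} showed that a law whose characteristic function vanishes outside $[-r,r]$ has second moment at least $\pi^2/r^2$. Since a Cauchy sum can be large on a disconnected set, we need the same bound for every set of measure $2r$. Kolountzakis and R\'ev\'esz \cite{KR} obtained an extension of this type for the related Tur\'an problem.

\begin{lemma}\label{lem:support}
Let $\E[Y^2]\leq1$, let $\psi$ be the characteristic function of $Y$, and let $\Omega=\{x:\psi(x)\neq0\}$. Then $|\Omega|\geq2\pi$.
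\end{lemma}

\begin{proof}
The function $\cos s+s^2/\pi$ has its minimum $\pi/4$ at $s=\pm\pi/2$. Hence $\Re\psi(x)\geq\pi/4-x^2/\pi$, and $\Omega$ contains $(-\pi/2,\pi/2)$.

Because $\psi$ is twice continuously differentiable, Taylor's formula shows that $\psi''$ vanishes at every nonisolated zero of $\psi$. Suppose that $s>0$ and that all nonzero integer multiples of $s$ are nonisolated zeros. Reduce the measures $\Pr(Y\in\mathrm dy)$ and $y^2\Pr(Y\in\mathrm dy)$ modulo $2\pi/s$. All their nonconstant Fourier coefficients vanish, so both become uniform, with masses $1$ and $\E[Y^2]$. For small $\eps>0$, let $A$ be the event that $Y$ is within $\eps$ of an odd multiple of $\pi/s$. Then $\Pr(A)>0$ and
\[
  \E[Y^2]\Pr(A)=\E[Y^2\bm1_A]\geq(\pi/s-\eps)^2\Pr(A).
\]
Letting $\eps\downarrow0$ gives $s\geq\pi$.

The set $\Omega$ is symmetric, and there are only countably many isolated zeros. Consequently, all but countably many $s\in(\pi/2,\pi)$ have a positive integer multiple in $\Omega$. It follows that
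\[
  \frac\pi2\leq\sum_{j\geq1}\frac{|\Omega\cap(j\pi/2,j\pi)|}{j}
  =\int_{\Omega\cap(\pi/2,\infty)}\ \sum_{x/\pi<j<2x/\pi}\frac1j\dd x.
\]
If $j_0$ is the least integer exceeding $x/\pi$, the inner sum has at most $j_0$ terms, each at most $1/j_0$. Thus $|\Omega\cap(\pi/2,\infty)|\geq\pi/2$. Adding the reflected set and the central interval proves the claim.
\end{proof}

\subsection{From covers to clocks}

For the converse, we start from a band-limited density centered at a large time $T$ and replace it by an exponential polynomial with prescribed nodes. We use the classical interpolation kernel for rational functions with preassigned poles \cite[Chapter~VIII]{Walsh}. The error is smaller than every power of $1/T$, so a negligible floor restores positivity.

\begin{proposition}\label{prop:construction}
Let $w=\sum_{\zeta\in Z}m_\zeta p_\zeta$ have symmetric nodes and masses and total mass $M$, and suppose that $w>1$ on $I$. For every $\eps>0$ and all large $N$, there is a density of the form \eqref{eq:form}, with this set $Z$ and order at most $N$, such that $N^2\SCV\leq M^2/4+\eps$.
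\end{proposition}

\begin{proof}
Take a real even $\chi\in C_c^\infty(-1/2,1/2)$ with $\|\chi\|_2=1$, and put
\[
  \psi=\chi*\chi,\qquad g(t)=\frac1{2\pi}\int_I\psi(x)\e^{\ii xt}\dd x.
\]
Then $g$ is an even, rapidly decreasing probability density with variance $V=\|\chi'\|_2^2$. Approximating $\sqrt2\cos\pi x$ in $H_0^1(-1/2,1/2)$ makes $V$ arbitrarily close to $\pi^2$. Constants below may depend on $\chi$ and $w$, but not on $N$.

Set $T=2\pi(N-\#Z-1)/M$ and $n_\zeta=\lceil Tm_\zeta/(2\pi)\rceil$, so that $1+\sum n_\zeta\leq N$. Define
\begin{equation}\label{eq:kernel}
  B(z)=\prod_{\zeta\in Z}\Bigl(\frac{z-\zeta}{z-\overline\zeta}\Bigr)^{n_\zeta},
  \qquad
  H(z)=\frac1{2\pi\ii}\int_I\psi(x)\e^{-\ii xT}\,\frac{1-B(x)/B(z)}{z-x}\dd x.
\end{equation}
For each $x$, the last quotient is rational in $z$ and vanishes at infinity. Its only poles are at the nodes, with multiplicities at most $n_\zeta$. Such functions form a finite-dimensional space, which therefore contains $H$. Write $\widehat h(z)=\int_0^\infty\e^{-\ii zt}h(t)\dd t$ for $\Im z<0$. Partial fractions give $H=\widehat h$, where
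\[
  h(t)=\sum_{\zeta\in Z}P_\zeta(t)\e^{\ii\zeta t},\qquad\deg P_\zeta<n_\zeta.
\]
Similarly, $1/B-1=\widehat q$ for an exponential polynomial $q$. Put $g_T(t)=g(t-T)$ and
\[
  r(t)=\frac1{2\pi}\int_I\psi(x)B(x)\e^{\ii x(t-T)}\dd x.
\]
Then \eqref{eq:kernel} reads $\widehat h=\widehat{g_T}-\widehat r/B$, that is,
\begin{equation}\label{eq:error}
  h(t)=g_T(t)-r(t)-\int_0^tq(t-s)r(s)\dd s,\qquad t\geq0.
\end{equation}

On the real line, $B=\e^{\ii\Theta}$ with $\Theta'=2\pi\sum n_\zeta p_\zeta\geq Tw$. Choose $\delta\in(0,1)$ with $w\geq1+\delta$ on $I$. The phase $x(t-T)+\Theta(x)$ has first derivative at least $\delta(t+T)$ on $I$, and each higher derivative is $O(T)$. Repeated integration by parts gives $|r(t)|\leq C_A(t+T)^{-A}$ for every $A$ and all $t\geq0$. Telescoping the product for $1/B$, whose factors are unimodular on $\R$, gives
\[
  |1/B(x)-1|\leq\sum_\zeta\frac{2n_\zeta\Im\zeta}{|x-\zeta|}.
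\]
Hence $\|q\|_2=O(T)$ by Plancherel's theorem. Applying Cauchy--Schwarz in \eqref{eq:error}, we obtain
\begin{equation}\label{eq:uniform}
  \sup_{t\geq0}|h(t)-g_T(t)|=O(T^{-5}).
\end{equation}

To control large times, fix a positively oriented contour $\Gamma$ around $Z$ inside a half-plane $\Im z\geq a_0>0$. On $\Gamma$ we have $|H|\leq\e^{CT}$, and $h(t)=(2\pi)^{-1}\oint_\Gamma\e^{\ii zt}H(z)\dd z$. Thus, for some $C_1\geq2$,
\begin{equation}\label{eq:tail}
  |h(t)|\leq\e^{-a_0t/2},\qquad t\geq C_1T.
\end{equation}

Now let $f(t)=\Re h(t)+T^{-4}\e^{-t/T}$. By symmetry of the multiplicities, $f$ has the form \eqref{eq:form} and order at most $N$. For large $T$, it is positive on $[0,C_1T]$ by \eqref{eq:uniform} and on $[C_1T,\infty)$ by \eqref{eq:tail}. The same two estimates and the rapid decay of $g$ give
\[
  \int_0^\infty\{1+(t-T)^2\}\,|f(t)-g_T(t)|\dd t=O(T^{-1}).
\]
After normalization, $f$ therefore has mean $T+o(1)$ and variance $V+o(1)$. Since $N/T\to M/(2\pi)$, we have $N^2\SCV\to M^2V/(4\pi^2)$. It remains to take $V$ close to $\pi^2$.
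\end{proof}

\begin{theorem}[Covering characterization]\label{thm:main}
For every architecture $\Acal$,
\[
  \lim_{N\to\infty}N^2v_N(\Acal)=\kappa(\Acal)^2.
\]
\end{theorem}

\begin{proof}
For the upper bound, multiply a nearly optimal symmetric cover by a constant slightly larger than one and apply Proposition~\ref{prop:construction}.

For the lower bound, rescaling allows us to consider mean-one clocks. Take admissible $U_N$, with transforms $F_N$ and variances $\sigma_N^2$, along a subsequence on which $N^2\sigma_N^2$ tends to $\liminf N^2v_N(\Acal)$. This value is finite, so $\sigma_N\to0$. Along a further subsequence, $(1-U_N)/\sigma_N$ converges in distribution to some $Y$ with $\E[Y^2]\leq1$. If $\psi$ is its characteristic function, then $|F_N(x/\sigma_N)|\to|\psi(x)|$ locally uniformly.

Given $\eps>0$, Lemma~\ref{lem:support} provides a compact symmetric set $K\subset\{\psi\neq0\}\setminus\{0\}$ with $|K|\geq2\pi-\eps$. Lemma~\ref{lem:delay} gives $\tau_{F_N}(x/\sigma_N)\geq1-o(1)$ uniformly on $K$. The floor contributes at most
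\[
  \frac{2\gamma}{\gamma^2+x^2/\sigma_N^2}\leq\frac{\sigma_N}{|x|}=o(1).
\]
Let $Z_N\in\Acal$ be the node set of $U_N$, and let $n_\zeta$ be the pole multiplicities of $F_N$ there. Then
\[
  \sum_{\zeta\in Z_N}2\pi\sigma_Nn_\zeta\,p_{\sigma_N\zeta}(x)\geq1-o(1)
  \quad\text{uniformly on }K.
\]
This Cauchy sum has node set $\sigma_NZ_N\in\Acal$ and mass at most $2\pi\sigma_NN$. Proposition~\ref{prop:contraction} yields $2\pi\lim N\sigma_N\geq(2\pi-\eps)\kappa(\Acal)$, and $\eps$ was arbitrary.
\end{proof}

\begin{corollary}\label{cor:harmonic}
The harmonic infimum satisfies $(2L+1)^2v_L^{\mathrm H}\to1$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the unrestricted architecture, use $\kappa\geq1$, and combine with \eqref{eq:harmonic}.
\end{proof}

\section{Many-pole behavior}\label{sec:rates}

A cover wastes mass in two ways. Wide Cauchy densities leak out of $I$, while narrow ones produce ripples inside it. In this section we find the optimal balance for each of our three architectures.

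If a cover $w$ of $I$ has mass $2+\Delta$, we call $\Delta$ its \emph{excess}. Then
\begin{equation}\label{eq:excess}
  \Delta=\int_I|w-1|\dd x+\sum_\zeta m_\zeta\omega(\zeta),
  \qquad \omega(\zeta)=\int_{\R\setminus I}p_\zeta(x)\dd x.
\end{equation}
The leakage $\omega$ is at least $1/2$ when $|b|\geq1$, and
\begin{equation}\label{eq:leakage}
  \omega(b+\ii a)=\frac1\pi\Bigl(\arctan\frac a{1-b}+\arctan\frac a{1+b}\Bigr),
  \qquad |b|<1.
\end{equation}
Write $\Delta(\Acal)=2\kappa(\Acal)-2$ for the infimum of the excess. Then $\kappa^2-1=\Delta+\Delta^2/4$, so it suffices to find the asymptotics of $\Delta$.

\subsection{Two explicit covers}

We use the following consequence of rescaling. If a Cauchy sum of mass $M$ with node set in $\Acal$ is at least $1-\delta$ on $[-1+\delta',1-\delta']$, where $0\leq\delta,\delta'<1$, then
\begin{equation}\label{eq:rescale}
  2+\Delta(\Acal)\leq\frac{M}{(1-\delta)(1-\delta')}.
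\end{equation}
The first construction puts the nodes on an ellipse, as in the classical Chebyshev filter.

\begin{proposition}\label{prop:ellipse}
As $k\to\infty$, $\Delta(\Dcal_k)\leq k^{-1}\log k+O(k^{-1})$.
\end{proposition}

\begin{proof}
Put $\nu=2k+2$, $\eta=\nu^{-1}\log k$ and, for $1\leq j\leq k$,
\[
  \theta_j=\frac{j\pi}{k+1},\qquad
  \zeta_j=\cos(\theta_j-\ii\eta),\qquad
  m_j=\frac{\pi\e^\eta}{k+1}\sin\theta_j.
\]
The nodes form a symmetric subset of $\HH$, and the mass is $2\e^\eta(\pi/\nu)\cot(\pi/\nu)\leq2\e^\eta$. The generating function of the Chebyshev polynomials of the second kind gives
\[
  p_{\zeta_j}(\cos t)=-\frac1\pi\Im\frac1{\zeta_j-\cos t}
  =\frac2\pi\sum_{n\geq1}\e^{-n\eta}\sin(n\theta_j)\frac{\sin nt}{\sin t},
  \qquad 0<t<\pi.
\]
The sum $\sum_j\sin\theta_j\sin n\theta_j$ equals $\pm(k+1)/2$ if $n\equiv\pm1\pmod\nu$, and vanishes otherwise. Therefore $w=\sum_jm_jp_{\zeta_j}$ satisfies
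\[
  w(\cos t)=1+\sum_{l\geq1}k^{-l}
  \Bigl\{2\cos(l\nu t)-(\e^{2\eta}-1)\frac{\sin((l\nu-1)t)}{\sin t}\Bigr\}.
\]
When $\sin t\geq k^{-1/2}$, the expression in braces is bounded uniformly in $k$, $l$ and $t$. Hence $w(x)=1+O(1/k)$ for $x^2\leq1-1/k$, and \eqref{eq:rescale} gives $\Delta(\Dcal_k)\leq2\eta+O(1/k)$.
\end{proof}

The second construction uses a harmonic array with logarithmic damping, as in \cite[Section~4]{BPharm}. Its masses increase toward the ends of the array to compensate for leakage.

\begin{proposition}\label{prop:array}
Let $a_L=(\log L)/(2\pi L)$. As $L\to\infty$, some dilate of $\{j/L+\ii a_L:|j|\leq L\}$ carries a cover of $I$ with excess at most $(2/\pi+o(1))\,a_L\log(1/a_L)$.
\end{proposition}

\begin{proof}
Write $a=a_L$ and $\zeta_j=j/L+\ii a$. Poisson summation gives
\[
  \frac1L\sum_{j\in\Z}p_{\zeta_j}(x)=\sum_{l\in\Z}L^{-|l|}\e^{2\pi\ii lLx}\geq\frac{L-1}{L+1}\geq1-\frac2L.
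\]
For $x\in I$, comparison of monotone sums with integrals shows that the terms with $|j|>L$ contribute at most $\omega(x+\ii a)$. Fix $\eta>0$ and let
\[
  w=\frac1L\sum_{|j|\leq L}\{1+(1+\eta)\omega(\zeta_j)\}\,p_{\zeta_j}.
\]

Put $R=\sqrt{\log L}$ and suppose that $|x|\leq1-Ra$. If $|j/L-x|\leq\sqrt R\,a$, then $|j|<L$ and $1\pm j/L\leq(1+R^{-1/2})(1\pm x)$. By \eqref{eq:leakage} and concavity of the arctangent,
\[
  \omega(\zeta_j)\geq\frac{\omega(x+\ii a)}{1+R^{-1/2}}.
\]
The sum of $L^{-1}p_{\zeta_j}(x)$ over these indices tends to one uniformly in $x$, because the mesh $1/L$ is $o(a)$ and $R\to\infty$. For large $L$, the terms of $w$ containing $\omega(\zeta_j)$ thus contribute at least $\omega(x+\ii a)$. Hence $w\geq1-2/L$ on $[-1+Ra,1-Ra]$.

Another comparison with an integral shows that the mass of $w$ is
\[
  2+(1+\eta)\frac2\pi\int_0^2\arctan\frac as\dd s+O(1/L)
  =2+(1+\eta)\frac2\pi a\log\frac1a+O(a).
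\]
Both $1/L$ and $Ra$ are $o(a\log(1/a))$. Apply \eqref{eq:rescale} and let $\eta\downarrow0$.
\end{proof}

\subsection{Leakage and ripple}

Two lower bounds match these constructions. The first measures the leakage near the endpoints when the damping cannot be small there.

\begin{lemma}\label{lem:edge}
Suppose that every node $b+\ii a$ of a cover of $I$ with $|b|<1$ satisfies $a\geq\eps|b|$. Then its excess is at least $(2/\pi-o(1))\,\eps\log(1/\eps)$ as $\eps\downarrow0$, uniformly over such covers.
\end{lemma}

\begin{proof}
Fix $0<\eta<1/2$ and take $\eps<\eta^2$. Let $\rho(x)=\eps/\{\pi(1-|x|)\}$ when $1-|x|\geq\eps/\eta^2$, and let $\rho(x)=0$ otherwise. Then $0\leq\rho\leq\eta^2/\pi$. We claim that each node satisfies
\begin{equation}\label{eq:test}
  \int_\R\rho\,p_\zeta\dd x\leq C_\eta\,\omega(\zeta)+\eps,
  \qquad C_\eta=\frac{\eta+(1-\eta)^{-1}}{1-\eta}.
\end{equation}
Put $d=1-|b|$. If $a\geq\eta d$, which includes the case $d\leq0$, then $\omega(\zeta)\geq\pi^{-1}\arctan\eta\geq\eta^2/\pi$, and \eqref{eq:test} follows.

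If $a<\eta d$, then $\omega(\zeta)\geq(1-\eta)a/(\pi d)$. The region $|x-b|>\eta d$ has $p_\zeta$-mass at most $2a/(\pi\eta d)$, so it contributes at most $\eta a/(\pi d)$ to the integral. On the remaining region, the inequality $\eps=\eps|b|+\eps d\leq a+\eps d$ gives
\[
  \rho(x)\leq\frac{\eps}{\pi(1-\eta)d}\leq\frac{a}{\pi(1-\eta)d}+\eps.
\]
This proves \eqref{eq:test}. Summing it against the masses of the cover $w$, we obtain
\[
  \frac{2\eps}\pi\log\frac{\eta^2}\eps=\int\rho\dd x\leq\int\rho\,w\dd x
  \leq C_\eta\Delta+\eps(2+\Delta).
\]
Since $C_\eta\to1$ as $\eta\downarrow0$, the result follows.
\end{proof}

The second bound is the main estimate of this section. It says that a Cauchy sum with few nodes can be nearly constant only if its mass-weighted damping is large. The proof is a length--area argument in the sense of \cite[Chapter~4]{Ahlfors}. We construct a region of $\HH$ on which the analytic continuation of the sum stays close to one. The number of nodes bounds its area from below, and the damping bounds its area from above.

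\begin{lemma}\label{lem:ripple}
Fix a nondegenerate closed interval $J\subset I$. For each $k$, let $w=\sum m_\zeta p_\zeta$ be a Cauchy sum with $n$ nodes and mass $O(1)$, and suppose that $\int_J|w-1|\dd x=O(k^{-1}\log^2k)$. Then, as $k\to\infty$,
\[
  \Bigl(n+\frac k{\log k}\Bigr)\sum_\zeta m_\zeta\Im\zeta
  \geq(1-o(1))\frac{|J|^2}{2\pi}\log k.
\]
\end{lemma}

\begin{proof}
We may assume that all masses are positive. For $z=x+\ii y\in\HH$, put
\[
  G(z)=\sum_\zeta\log\Bigl|\frac{z-\overline\zeta}{z-\zeta}\Bigr|,\qquad
  u(z)=\sum_\zeta\frac{m_\zeta}{2\pi}\log\Bigl|\frac{z-\overline\zeta}{z-\zeta}\Bigr|,\qquad
  w(z)=\sum_\zeta\frac{m_\zeta\Im\zeta}{\pi(z-\zeta)(z-\overline\zeta)}.
\]
The last function continues $w$ to $\HH$, and $\partial_yu=\Re w$. Both $G$ and $u$ vanish on $\R$. At infinity they are $O(y/|z|^2)$ and their gradients are $O(|z|^{-2})$. Green's identity therefore gives
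\begin{equation}\label{eq:green}
  \iint_\HH\nabla v\cdot\nabla G=2\pi\sum_\zeta v(\zeta),
  \qquad
  \iint_\HH\nabla v\cdot\nabla u=\sum_\zeta m_\zeta v(\zeta)
\end{equation}
for every bounded Lipschitz function $v$ that vanishes on $\R$ and has gradient $O(|z|^{-2})$ at infinity.

Set $\ell=\log k$, $S=\ell-4\log\ell$ and $y_0=\ell^2/k$. For $x\in J$, let $y(x)$ be the smaller of $y_0$ and the first height at which $G(x+\ii y)=S$, with $y(x)=y_0$ if there is no such height. This is a positive, lower semicontinuous function.

We first bound the heights from below. Taking $v=\min(G,S)$ in the first identity of \eqref{eq:green} gives $\iint_{\{G<S\}}|\nabla G|^2=2\pi nS$. Whenever $y(x)<y_0$, Cauchy--Schwarz gives
\[
  \frac{S^2}{y(x)}\leq\int_0^{y(x)}|\nabla G(x+\ii y)|^2\dd y.
\]
Integrating over $x$, and using $|J|\leq2$ and $S\leq\ell$, we find
\begin{equation}\label{eq:length}
  \int_J\frac{\dd x}{y(x)}\leq\frac{2\pi n}S+\frac{|J|}{y_0}
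  \leq\frac{2\pi}S\Bigl(n+\frac k\ell\Bigr).
\end{equation}

Next, we show that $w$ is close to one below these heights, for most $x$. The function $(w(z)-1)\prod_\zeta(z-\zeta)/(z-\overline\zeta)$ is bounded and analytic on $\HH$, so it is the Poisson integral of its boundary values. Hence
\begin{equation}\label{eq:poisson}
  |w(z)-1|\leq\e^{G(z)}\int_\R|w(s)-1|\,p_z(s)\dd s.
\end{equation}
Let $X$ consist of the points of $J$ at distance at least $\ell^{-1/2}$ from its endpoints at which the Hardy--Littlewood maximal function of $|w-1|\bm1_J$ is at most $\ell^3/k$. The weak type $(1,1)$ inequality gives $|X|=|J|-o(1)$. Put
\[
  D=\{x+\ii y:x\in X,\ 0<y<y(x)\}.
\]
For $z\in D$, the part of the integral in \eqref{eq:poisson} over $J$ is at most $\ell^3/k$, since the maximal function dominates Poisson averages (see \cite[Chapter~I, Section~4]{Garnett} for both facts). The part over $\R\setminus J$ is $O(y_0\ell)=O(\ell^3/k)$, because $w$ has bounded mass. Also $\e^{G}\leq\e^S=k/\ell^4$ on $D$. Thus $w=1+O(1/\ell)$ on $D$. Integrating $\partial_yu=\Re w$ vertically shows that, for some $c=1-O(1/\ell)$,
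\[
  D\subset E=\{z\in\HH:u(z)>cy\}.
\]

Finally, we bound the area of the bounded set $E$. On each vertical line that avoids the nodes, $(u-cy)^+$ is absolutely continuous and vanishes at $y=0$ and for large $y$. As $\nabla u$ is locally integrable, Fubini's theorem gives $\iint_E\partial_yu=c\operatorname{area}(E)$. The second identity of \eqref{eq:green}, with $v=\min(u,cy)$, now yields
\[
  c\sum_\zeta m_\zeta\Im\zeta
  =c\iint_E\partial_yu+\iint_{\HH\setminus E}|\nabla u|^2
  \geq c^2\operatorname{area}(E)
  \geq c^2\int_Xy(x)\dd x.
\]
Combine this with \eqref{eq:length} and $|X|^2\leq\int_Xy(x)\dd x\int_Xy(x)^{-1}\dd x$. Since $c\to1$ and $S\sim\log k$, the lemma follows.
\end{proof}

\subsection{Sharp rates}

The constructions and the lower bounds now meet in all three cases.

\begin{theorem}[Approach to the harmonic constant]\label{thm:rates}
As $k\to\infty$,
\begin{align}
  \lim_{N\to\infty}N^2v_N(\Dcal_k)&=1+(1+o(1))\frac{\log k}k,\label{eq:free}\\
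  \lim_{N\to\infty}N^2v_N(\Ccal_k)&=1+\Bigl(\frac2{\pi^2}+o(1)\Bigr)\frac{\log^2k}k.\label{eq:common}
\end{align}
As $\varphi\uparrow\pi/2$, with $\eps=\cot\varphi$,
\begin{equation}\label{eq:wide}
  \lim_{N\to\infty}N^2v_N(\Scal_\varphi)=1+\Bigl(\frac2\pi+o(1)\Bigr)\eps\log\frac1\eps.
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that $\Delta(\Acal)$ is asymptotic to the stated correction in each case.

The lower bound in \eqref{eq:wide} is Lemma~\ref{lem:edge}. For the upper bound, use Proposition~\ref{prop:array} with the largest $L$ such that $a_L\geq\eps$. Its node set belongs to $\Scal_\varphi$, and $a_L\sim\eps$.

The upper bound in \eqref{eq:common} is Proposition~\ref{prop:array} with $L=\lfloor(k-1)/2\rfloor$. For the lower bound, take a cover with common damping $a$ and excess at most $\Delta(\Ccal_k)+1/k$. By \eqref{eq:excess}, Lemma~\ref{lem:ripple} applies with $J=I$. The mass tends to $2$, so $a\geq(1-o(1))(\log k)/(\pi k)$. Lemma~\ref{lem:edge}, with $\eps$ equal to this lower bound, proves \eqref{eq:common}.

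The upper bound in \eqref{eq:free} is Proposition~\ref{prop:ellipse}. For the lower bound, take a cover with at most $k$ nodes and excess $\Delta\leq\Delta(\Dcal_k)+1/k$. Fix $\eta\in(0,1)$ and nondegenerate closed intervals $J_1,\ldots,J_r$, lying in the interiors of disjoint closed intervals $J_1^*,\ldots,J_r^*\subset(-1,1)$. Let $w_i$ be the part of the cover with nodes in
\[
  Q_i=\{b+\ii a:b\in J_i^*,\ 0<a\leq\eta\}.
\]
Write $n_i$ for its number of nodes and $A_i=\sum_{\zeta\in Q_i}m_\zeta\Im\zeta$.

There is a constant $C$, independent of $k$, such that $\int_{J_i}p_\zeta\leq C\omega(\zeta)$ for all $\zeta\notin Q_i$. Indeed, if $a>\eta$ or $|b|\geq1$, then $\omega(\zeta)$ is bounded away from zero. Otherwise $b$ is separated from $J_i$, so the integral is $O(a)$, while \eqref{eq:leakage} bounds $\omega(\zeta)$ below by a constant multiple of $a$. It follows from \eqref{eq:excess} that $\int_{J_i}|w_i-1|=O(\Delta)$, so Lemma~\ref{lem:ripple} applies to each $w_i$.

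Put $\mu_i=\inf_{\zeta\in Q_i}\omega(\zeta)/\Im\zeta$ and $n_i'=n_i+k/\log k$. Then $\Delta\geq\sum_i\mu_iA_i$ and $\sum_in_i'\leq(1+o(1))k$. By Cauchy--Schwarz and Lemma~\ref{lem:ripple},
\[
  (1+o(1))\,k\Delta\geq\Bigl(\sum_i\sqrt{\mu_iA_in_i'}\Bigr)^2
  \geq(1-o(1))\frac{\log k}{2\pi}\Bigl(\sum_i\sqrt{\mu_i}\,|J_i|\Bigr)^2.
\]
As $\eta\downarrow0$, \eqref{eq:leakage} shows that $\mu_i$ tends to the minimum of $2/\{\pi(1-b^2)\}$ over $J_i^*$. By the choice of the intervals and of $\eta$, the last sum can therefore be made arbitrarily close to
\[
  \int_{-1}^1\sqrt{\frac2{\pi(1-b^2)}}\dd b=\sqrt{2\pi}.
\]
Hence $\liminf k\Delta/\log k\geq1$, as required.
\end{proof}

\begin{corollary}\label{cor:count}
For every $k$, $\lim_NN^2v_N(\Dcal_k)>1$. As $\eps\downarrow0$, the least $k$ for which this limit is at most $1+\eps$ is asymptotic to $\eps^{-1}\log(1/\eps)$. For $\Ccal_k$, it is asymptotic to $2\pi^{-2}\eps^{-1}\log^2(1/\eps)$.
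\end{corollary}

\begin{proof}
The limits are nonincreasing in $k$ and exceed one for all large $k$. The remaining statements follow by inverting \eqref{eq:free} and \eqref{eq:common}.
\end{proof}

Counting the floor among the distinct poles shifts $k$ by at most one, so it does not affect the rate in \eqref{eq:free}.

\section{Explicit constants and implementation}\label{sec:explicit}

For small architectures the covering problem can be solved exactly, by testing the cover at two or three points. We do this first and then describe the resulting clocks.

\begin{theorem}[Sectors]\label{thm:sector}
For $0\leq\varphi<\pi/2$,
\[
  \lim_{N\to\infty}N^2v_N(\Scal_\varphi)\geq\pi^2\cos^2\varphi,
\]
with equality if and only if $\varphi\leq\pi/4$. In that range, one repeated conjugate pair and the floor suffice to attain the limit.
\end{theorem}

\begin{proof}
Write a node as $\zeta=r(\sin\theta+\ii\cos\theta)$ with $|\theta|\leq\varphi$, and put $s=(r+r^{-1})/2\geq1$. Then
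\begin{equation}\label{eq:two-point}
  p_\zeta(1)+p_\zeta(-1)=\frac{s\cos\theta}{\pi(s^2-\sin^2\theta)}
  \leq\frac1{\pi\cos\theta}\leq\frac1{\pi\cos\varphi}.
\end{equation}
Every cover has $w(1)+w(-1)\geq2$, so $\kappa(\Scal_\varphi)\geq\pi\cos\varphi$.

Let $w_\varphi$ assign mass $\pi\cos\varphi$ to each of $\pm\sin\varphi+\ii\cos\varphi$. Direct calculation gives
\[
  w_\varphi(x)-1=\frac{(1-x^2)(x^2+\cos2\varphi)}{(1+x^2)^2-4x^2\sin^2\varphi}.
\]
Thus $w_\varphi$ covers $I$ when $\varphi\leq\pi/4$. Theorem~\ref{thm:main} and Proposition~\ref{prop:construction} give the assertions in this range.

Now let $\varphi>\pi/4$, and suppose that a sequence of symmetric covers has masses tending to $2\pi\cos\varphi$. The left side of \eqref{eq:two-point} equals $1/(\pi\cos\varphi)$ only at the two nodes of $w_\varphi$, and it tends to zero uniformly in $\theta$ as $r\to0$ or $r\to\infty$. The mass outside any neighborhood of those nodes must therefore tend to zero. Since $\zeta\mapsto p_\zeta$ is continuous into $L^1(\R)$, the covers converge to $w_\varphi$ in $L^1$. This is impossible, because $w_\varphi<1$ near the origin.
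\end{proof}

\begin{theorem}[One conjugate pair]\label{thm:pair}
We have
\[
  \lim_{N\to\infty}N^2v_N(\Dcal_2)=\lim_{N\to\infty}N^2v_N(\Ccal_2)=\frac{4\pi^2}9.
\]
\end{theorem}

\begin{proof}
Assign mass $2\pi/3$ to each of $\pm\sqrt{5/12}+\ii/2$. The resulting sum satisfies
\[
  w(x)-1=\frac{x^2(1-x^2)}{x^4-x^2/3+4/9},
\]
so $\kappa(\Dcal_2)\leq\kappa(\Ccal_2)\leq2\pi/3$.

A set in $\Dcal_2$ either lies on the imaginary axis or is a pair $\pm b+\ii a$. In the first case every cover has mass at least $2\pi$, by \eqref{eq:two-point}. In the second, we may give both nodes the same mass $m$. With $\rho=a^2+b^2$,
\[
  w(0)=\frac m\pi\,\frac{2a}\rho,
  \qquad
  w(1)=\frac m\pi\,\frac{2a(1+\rho)}{(1-\rho)^2+4a^2}.
\]
Suppose that $m<2\pi/3$ and $w(0)\geq1$. Then $3\rho<4a\leq4\sqrt\rho$, so $\rho<2$. Consequently,
\[
  3\{(1-\rho)^2+4a^2\}-4a(1+\rho)=3(1-2a)^2+(4a-3\rho)(2-\rho)>0,
\]
which gives $w(1)<3m/(2\pi)<1$. Hence every cover has $m\geq2\pi/3$, and Theorem~\ref{thm:main} completes the proof.
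\end{proof}

Proposition~\ref{prop:construction} turns each cover into a design. If the cover has mass $M$, the mean-one clock has, to leading order, a pole at $2\pi\ii N\zeta/M$ with multiplicity $Nm_\zeta/M$ for each node $\zeta$. Its coefficients come from the single integral \eqref{eq:kernel}, with no nonlinear search. Table~\ref{tab:constants} lists some of these designs. Its first row agrees with the constant and the pole location found by Gauss--Laguerre quadrature in \cite{BPreal}.

\begin{table}[H]
\centering
\caption{Limiting constants, with the leading-order positions of the repeated poles in the mean-one constructions. The floor is not shown.}
\label{tab:constants}
\begin{tabular}{lll}
\toprule
Architecture & $\lim N^2v_N$ & Repeated poles\\
\midrule
$\Scal_0$ & $\pi^2\approx9.870$ & $-N$\\
$\Scal_{\pi/6}$ & $3\pi^2/4\approx7.402$ & $N(-1\pm\ii/\sqrt3)$\\
$\Scal_{\pi/4}$ & $\pi^2/2\approx4.935$ & $N(-1\pm\ii)$\\
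$\Dcal_2$ & $4\pi^2/9\approx4.386$ & $N(-3\pm\ii\sqrt{15})/4$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

The constant in the harmonic bound of \cite{BPharm} cannot be lowered by any choice of poles. The number of distinct poles, however, can be reduced from $N$ to about $\eps^{-1}\log(1/\eps)$ at the price of a factor $1+\eps$ in the limiting variance, and it cannot be reduced further. Under this constraint the two ingredients of the harmonic family play different roles. Once the damping is common, equal spacing loses nothing in the leading correction. Common damping itself multiplies that correction by $(2/\pi^2+o(1))\log k$, because it prevents the Cauchy densities from narrowing near the ends of the interval.

The results have three limitations. First, Theorem~\ref{thm:main} gives no rate of convergence in $N$. In particular, Corollary~\ref{cor:harmonic} shows that scaled values as low as those reported in \cite[Section~5]{BPharm} for $L\geq1200$ cannot persist, but it does not decide any individual entry. Second, the upper bound in \eqref{eq:common} uses a floor whose damping differs from the common one. The lower bound remains valid without the floor, and we do not know whether it is then attained. Third, we have not analyzed the floating-point evaluation of \eqref{eq:kernel}, on which the practical value of the smaller number of factorizations will depend.

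\end{document}
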